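# A Short Proof of the Convergence Rate of the Network Guided Covariance Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the operator norm rate that Ge, Li, Linton, and Liu, 2021 obtained for their Network Guided Estimator. The setting is theirs: independent Gaussian observations, bounded variances, a sparse covariance matrix, a consistently estimated network, and a threshold equal to a large multiple of $\sqrt{\log N/T}\to0$. The proof combines one element-wise inequality with one exponential moment, and its only distributional input is the chi-square law of a univariate sample variance. The estimated network enters only through its maximum degree. The rate therefore also holds for inaccurate or data-dependent networks whose maximum degree is of no larger order than that of the true network.

## 1 Introduction and Literature Review

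Auxiliary data often suggest which elements of a large covariance matrix matter. Let $X_1,\dots,X_T$ be independent copies of an $N$-dimensional vector with mean $\mu$ and covariance $\Sigma=[\sigma_{ij}]$, and write

$$\hat\Sigma=\frac1T\sum_{t=1}^T(X_t-\bar X)(X_t-\bar X)^\intercal=[\hat\sigma_{ij}],\qquad \bar X=\frac1T\sum_{t=1}^TX_t .$$

The Network Guided Estimator of Ge, Li, Linton, and Liu, 2021 retains the diagonal of $\hat\Sigma$ and the elements linked in an estimated network $\hat L$, and thresholds the others. Their Theorem 1 gives its convergence rate for Gaussian data. A later working paper (Ge, Li, Linton, Liu, and Su, 2024) develops thresholding and banding versions of the method. Our subject is the 2021 theorem, and we have not compared our argument with the proofs in the later paper.

One way to prove rates for thresholding is to insert the thresholded population matrix between the estimator and $\Sigma$. Bickel and Levina, 2008a do this for hard thresholding. They separate out the sample mean, apply a large deviation inequality, and bound several sums defined by the positions of $\hat\sigma_{ij}$ and $\sigma_{ij}$ relative to the threshold. Rothman, Levina, and Zhu, 2009 extend the analysis to generalized thresholding. Ge, Li, Linton, and Liu, 2021 use the same decomposition, replace $\hat L$ by the true network in each term, and refer to Rothman, Levina, and Zhu, 2009 for the main stochastic term.

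The shortest arguments we know concern thresholding without a network, and compare the estimator with $\Sigma$ directly. Cai and W. Liu, 2011 do so under a condition on the thresholding rule that excludes hard thresholding. Cai and Zhou, 2012 bound the error of a hard-thresholded element, with high probability, by a multiple of $\min(|\sigma_{ij}|,\lambda)$, where $\lambda$ is the threshold. Benchmarks of this type go back to Donoho and Johnstone, 1994. Wainwright, 2019, Section 6.5, combines a tail bound for the largest element-wise error with a deterministic argument that splits each row into large and small elements and counts the large ones. The arguments of Cai and Zhou and of Wainwright are the closest to ours.

In this paper, we keep the benchmark $\min(|\sigma_{ij}|,\lambda)$ and shorten the argument around it in three ways.

1. A single inequality covers retained and thresholded elements, for every thresholding rule and every sample. We need neither a thresholded population matrix nor a count of the elements above the threshold.
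2. The true and estimated networks are never compared in the error analysis. The true network bounds the row sums of the benchmark, and the estimated one contributes only its maximum degree.
3. A single chi-square moment replaces the concentration inequality and the separate treatment of the sample mean. It also controls the exceptional samples, so bounded and growing $N$ are handled together.

The individual devices are classical. Reducing covariances to variances by polarization appears in Bickel and Levina, 2008b, and bounding a maximum by a sum of exponentials is standard (Boucheron, Lugosi, and Massart, 2013, Section 2.5). The first item above is a modest streamlining of the direct arguments. Most of the saving over them comes from the second and third items.

## 2 Estimator and Convergence Rate

Throughout, $X_1,\dots,X_T$ are independent $\mathcal N(\mu,\Sigma)$ vectors, where $\mu$ is unknown and $\Sigma$ may be singular. We take $N\ge2$, so that

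$$r=\sqrt{\frac{\log N}{T}}$$

is positive. Fix $K>0$ and $0\le q\le1$. For a network $L\in\{0,1\}^{N\times N}$, the uniformity class of Ge, Li, Linton, and Liu, 2021 is

$$\mathcal U(q,c_0,c_1,K,L)=\Big\{\Sigma:\ \sigma_{ii}\le K,\quad \sum_jL_{ij}\le c_1,\quad \sum_j(1-L_{ij})|\sigma_{ij}|^q\le c_0\ \text{ for all } i\Big\},$$

with the convention $0^0=0$. The quantities $c_0$, $c_1$ and $L$ may vary with $N$. The original paper writes $M$ for both the variance bound and the threshold constant. As in Bickel and Levina, 2008a, we give them separate names.

Let $s_\lambda$ be any function such that

$$s_\lambda(z)=0\ \text{ for }|z|\le\lambda,\qquad |s_\lambda(z)-z|\le\lambda\ \text{ for all }z. \tag{1}$$

Every generalized thresholding operator satisfies (1). We do not need the further usual condition $|s_\lambda(z)|\le|z|$. The Network Guided Estimator is $T_{\hat L,\lambda}(\hat\Sigma)=[\tilde\sigma_{ij}]$, where

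$$\tilde\sigma_{ij}=\begin{cases}\hat\sigma_{ij}&\text{if } i=j\text{ or }\hat L_{ij}=1\quad\text{(retained elements)},\\ s_\lambda(\hat\sigma_{ij})&\text{otherwise}\quad\text{(thresholded elements)}.\end{cases}$$

As in the original theorem, $\|A\|$ is the largest modulus of an eigenvalue of $A$. This is the usual operator norm when $A$ is symmetric, as the estimation error is whenever $\hat L$ is symmetric.

**Assumption 1.** $\max_{ij}|\hat L_{ij}-L_{ij}|=O_p(k_T)$ for some sequence $k_T\to0$.

**Remark.** The original paper also assumes that $\max_{ij}|\hat\sigma_{ij}-\sigma_{ij}|=O_p(r)$ and that $\hat L$ is independent of the sample. The first condition follows from Lemma 1 in the Appendix, and the second is not used here.

**Theorem 1** (Ge, Li, Linton, and Liu, 2021). *Let the observations be Gaussian with $\Sigma\in\mathcal U(q,c_0,c_1,K,L)$, and let Assumption 1 hold. Take $\lambda=M\sqrt{\log N/T}$ with a fixed $M\ge10K$. If $\log N/T\to0$ as $T\to\infty$, then*

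$$\big\|T_{\hat L,\lambda}(\hat\Sigma)-\Sigma\big\|=O_p\left(c_1\sqrt{\frac{\log N}{T}}+c_0\left(\frac{\log N}{T}\right)^{\frac{1-q}{2}}\right).$$

We obtain Theorem 1 by applying Markov's inequality to a finite-sample bound. Denote the maximum degree of the estimated network by

$$\hat d=\max_i\#\{j\ne i:\hat L_{ij}=1\}.$$

**Theorem 2.** *Let the observations be Gaussian with $\Sigma\in\mathcal U(q,c_0,c_1,K,L)$, and let $r\le1/5$. There is a random variable $Z\ge0$ with $EZ\le10$ such that, almost surely, for every $\hat L$ and every $\lambda\ge10Kr$,*

$$\big\|T_{\hat L,\lambda}(\hat\Sigma)-\Sigma\big\|\le\lambda\hat d+Z\,\big(c_1\lambda+c_0\lambda^{1-q}\big).$$

**Remark.**

1. By Theorem 2, Assumption 1 can be replaced in Theorem 1 by the condition $\hat d=O_p(c_1+c_0r^{-q})$. Subject to this bound, $\hat L$ may omit true links, contain false ones, and depend on the sample. Ge, Li, Linton, and Liu, 2021 suggest that their condition on $\hat L$ could be weakened, and this is one way to do so.
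2. The choice $\hat L=0$ is allowed, so ordinary thresholding attains the same rate on this class. The rate alone therefore does not measure the benefit of the network.

## 3 Conclusion

This paper derives the Gaussian convergence rate of the Network Guided Estimator from an element-wise inequality and a chi-square moment. The argument gives explicit constants, which we have not optimized, and requires only a degree bound on the estimated network. It does not explain the gains over ordinary thresholding in the simulations of Ge, Li, Linton, and Liu, 2021. That would need a finer treatment of the retained elements than a row sum provides, for which the masked covariance bounds of Levina and Vershynin, 2012 are a natural starting point.

## Appendix

### Proofs

If $\Sigma=0$, the estimator is zero almost surely and there is nothing to prove. Otherwise, put

$$\kappa=\max_i\sigma_{ii}\in(0,K],\qquad D=\max_{ij}|\hat\sigma_{ij}-\sigma_{ij}|,\qquad \xi=\frac{D}{\kappa r}.$$

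**Lemma 1.** *If the observations are Gaussian and $r\le1/5$, then $E N^{\xi}\le3N^4$.*

*Proof.* Let $V$ consist of the $N^2$ vectors $e_i+e_j$ $(i\le j)$ and $e_i-e_j$ $(i<j)$, where the $e_i$ are the coordinate vectors. For $v\in V$, the quantity $v^\intercal\hat\Sigma v$ is the sample variance of the univariate Gaussian sample $v^\intercal X_1,\dots,v^\intercal X_T$. Hence, almost surely,

$$v^\intercal(\hat\Sigma-\Sigma)v=v^\intercal\Sigma v\cdot\frac{Y_v-T}{T},$$

where $Y_v\sim\chi^2_{T-1}$ if $v^\intercal\Sigma v>0$, and we set $Y_v=T$ otherwise. For $u=e_i+e_j$ and $w=e_i-e_j$,

$$4(\hat\sigma_{ij}-\sigma_{ij})=u^\intercal(\hat\Sigma-\Sigma)u-w^\intercal(\hat\Sigma-\Sigma)w,\qquad u^\intercal\Sigma u+w^\intercal\Sigma w=2(\sigma_{ii}+\sigma_{jj})\le4\kappa .$$

Thus $D\le\kappa\max_{v\in V}|Y_v-T|/T$. Since $\log N=Tr^2$, it follows that

$$N^\xi=e^{TrD/\kappa}\le\sum_{v\in V}\ \sum_{\theta=\pm r}e^{\theta(Y_v-T)} .$$

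For $Y\sim\chi^2_{T-1}$ and $\theta=\pm r$, the inequality $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, gives

$$Ee^{\theta(Y-T)}=e^{-\theta T}(1-2\theta)^{-(T-1)/2}\le e^{-\theta+2T\theta^2}\le e^{1/5}N^2 .$$

The final bound is trivial for the terms with $Y_v=T$. There are $2N^2$ terms in all, and $2e^{1/5}<3$. $\square$

*Proof of Theorem 2.* Write

$$\varepsilon_{ij}=|\tilde\sigma_{ij}-\sigma_{ij}|,\qquad m_{ij}=\min(|\sigma_{ij}|,\lambda),\qquad B=c_1\lambda+c_0\lambda^{1-q}.$$

We have $m_{ij}\le\lambda$ where $L_{ij}=1$, and $m_{ij}\le|\sigma_{ij}|^q\lambda^{1-q}$ where $L_{ij}=0$. Also, $\min(\kappa,\lambda)$ is one of the $m_{ii}$. Therefore

$$\sum_jm_{ij}\le B\ \text{ for all } i,\qquad 5\kappa r\le\min(\kappa,\lambda/2)\le B. \tag{2}$$

By (1), every element, retained or thresholded, satisfies $|\tilde\sigma_{ij}-\hat\sigma_{ij}|\le\min(|\hat\sigma_{ij}|,\lambda)\le m_{ij}+D$. Hence

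$$\varepsilon_{ij}\le m_{ij}+2D. \tag{3}$$

Suppose first that $\xi\le5$, so that $D\le\min(\lambda/2,B)$ by (2). Then every thresholded element has $\varepsilon_{ij}\le3m_{ij}$. If $m_{ij}\ge D$, this follows from (3). If $m_{ij}<D$, then $|\sigma_{ij}|=m_{ij}$ and $|\hat\sigma_{ij}|\le2D\le\lambda$, so $\tilde\sigma_{ij}=0$ and $\varepsilon_{ij}=m_{ij}$. Each row has at most $\hat d+1$ retained elements, each with error at most $D$. Thus

$$\sum_j\varepsilon_{ij}\le3B+(\hat d+1)D\le\lambda\hat d+4B .$$

If instead $\xi>5$, then $\xi/5\le e^{(\xi-5)/5}\le N^{\xi-5}$, so $D=5\kappa r\cdot\xi/5\le BN^{\xi-5}$ by (2). Summing (3) gives

$$\sum_j\varepsilon_{ij}\le B+2ND\le\big(1+2N^{\xi-4}\big)B .$$

In both cases every row sum is at most $\lambda\hat d+ZB$, where $Z=4+2N^{\xi-4}$. This variable does not depend on $\hat L$ or $\lambda$, and $EZ\le10$ by Lemma 1. Finally, $\|A\|\le\max_i\sum_j|a_{ij}|$ for any square matrix $A$, as one sees by reading the eigenvalue equation at a coordinate where the eigenvector has largest modulus. $\square$

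*Proof of Theorem 1.* If $\max_{ij}|\hat L_{ij}-L_{ij}|<1$, then $\hat L_{ij}=1$ implies $L_{ij}=1$, so $\lambda\hat d\le\lambda c_1\le B$. For large $T$ we have $r\le1/5$. Theorem 2 and Markov's inequality then give, for every $t>0$,

$$P\Big(\big\|T_{\hat L,\lambda}(\hat\Sigma)-\Sigma\big\|>(1+t)B\Big)\le\frac{10}{t}+P\Big(\max_{ij}|\hat L_{ij}-L_{ij}|\ge1\Big).$$

The last probability tends to zero by Assumption 1, and $B=Mc_1r+M^{1-q}c_0r^{1-q}$. This is the stated rate. It is uniform over the class whenever Assumption 1 holds uniformly. $\square$
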